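# A Short Proof of Noiseless Recovery for a Seriation Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the heuristic of Dhull, Wang, Shah, Li and Ravi for statistical seriation, which estimates a matrix whose rows become monotone under one unknown permutation of the columns. Their main theorem says that, for noiseless data with two rows or at most three columns, every stationary point of their non-convex objective is a global minimum. We give a short, self-contained proof for all observation patterns and all regularization parameters. The disagreements of a stationary point define a directed graph for each row, and the data must decrease from the start of any maximal path to its end. Each case of the theorem follows from this observation in a few lines. We also show by an explicit example that the theorem fails for matrices of unrestricted size.

## 1 INTRODUCTION

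Seriation is the task of recovering a hidden order of items from measurements that vary regularly along that order. In the statistical model of Flammarion et al. [2019], the measurements form a matrix. We consider the version in which a single permutation of the columns makes all rows non-decreasing. Least squares is nearly optimal for this model, but it involves a search over permutations.

Dhull et al. [2021] avoid this search by penalizing pairs of rows that order two columns differently. The resulting objective is differentiable but non-convex, so gradient methods could stop at a wrong answer. Their main guarantee (their Theorem 2) excludes this for noiseless data with two rows or at most three columns. This paper gives a simple proof of that guarantee.

### 1.1 PROBLEM FORMULATION

Write $\mathcal M$ for the set of real $n\times d$ matrices whose rows are all non-decreasing after a common permutation of the columns. A data matrix $Y$ is observed on a set $\Omega\subseteq[n]\times[d]$. For $\lambda\ge0$, the heuristic minimizes over $A\in[0,1]^{n\times d}$ the objective

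$$L(A)=\sum_{(i,j)\in\Omega}(A_{ij}-Y_{ij})^2+\lambda R(A),\tag{1}$$

where

$$R(A)=\sum_{i,\ell\in[n]}\ \sum_{j,k\in[d]}\min\{0,\,(A_{ij}-A_{ik})(A_{\ell j}-A_{\ell k})\}^2.\tag{2}$$

A quadruple $(i,\ell,j,k)$ is a *disagreement* if the product in (2) is negative. Thus $R\geq 0$, and $R$ vanishes on $\mathcal M$.

We call $A\in[0,1]^{n\times d}$ *stationary* if, for all $i$ and $j$,

$$\frac{\partial L}{\partial A_{ij}}\le0\ \text{ when }A_{ij}>0,\qquad \frac{\partial L}{\partial A_{ij}}\ge0\ \text{ when }A_{ij}<1.\tag{3}$$

This includes every point of the domain with $\nabla L=0$, and every local minimum on its boundary.

### 1.2 OUR CONTRIBUTIONS

**Approach: Following a disagreement to its ends** An entry of $A$ may belong to many disagreements that pull it in opposite directions, and it may be unobserved. We avoid both difficulties by examining only the two ends of a maximal chain of disagreements. At each end all the pulls have the same direction. Only the data can balance them, so both ends must be observed.

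**Theoretical results** This observation proves the main theorem of Dhull et al. at full strength (Theorem 1). The entire proof consists of the definitions in Section 2 and three short steps in Appendix A. It cites no other result, uses only the signs of the terms in the gradient, and needs no case analysis on $\Omega$ or on ties.

Two further results are not needed for that proof. Proposition 2 shows that some restriction on the matrix size is necessary. Proposition 3 applies the same graphs to noisy data with two rows.

## 2 OUR PROPOSED APPROACH

The function $x\mapsto\min\{0,x\}^2$ has derivative $2\min\{0,x\}$, and each pair of rows and pair of columns occurs four times in (2). Hence

$$\frac12\frac{\partial L}{\partial A_{ij}}=\mathbb 1\{(i,j)\in\Omega\}\,(A_{ij}-Y_{ij})+4\lambda\, g_{ij},\tag{4}$$

where

$$g_{ij}=g_{ij}(A)=\sum_{\ell,k\,:\ (i,\ell,j,k)\text{ is a disagreement}}(A_{ij}-A_{ik})(A_{\ell j}-A_{\ell k})^2.\tag{5}$$

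For each row $i$, define a directed graph $G_i$ on the columns by

$$j\to k\ \text{ in }G_i\quad\iff\quad A_{ij}>A_{ik},\ \text{ and }A_{\ell j}<A_{\ell k}\text{ for some row }\ell.$$

The reverse of this arc then lies in $G_\ell$. The positive terms of $g_{ij}$ come from the arcs leaving $j$ in $G_i$, and the negative terms come from the arcs entering $j$. Every such arc contributes at least one term.

Row $i$ of $A$ strictly decreases along the arcs of $G_i$, so $G_i$ has no directed cycle. Every arc therefore extends to a *maximal path*: a directed path with at least one arc, whose first vertex has no incoming arc and whose last vertex has no outgoing arc.

## 3 RELATED WORK

**Seriation and monotone estimation** Flammarion et al. [2019] introduce statistical seriation and analyze least squares for it. Tibshirani et al. [2011] penalize violations of a known order. The objective (1), the notion of a disagreement quadruple, and the statement of Theorem 1 are due to Dhull et al. [2021].

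Their main text describes their proof as deriving combinatorial contradictions from first-order optimality, and we share that general plan. We did not have access to their supplementary appendix, so we make no line-by-line comparison, and individual steps of our proof may also occur there. We know of no other proof of the theorem.

**Optimization landscapes** Ge et al. [2016] rule out spurious local minima for positive semidefinite low-rank matrix completion under incoherence and random sampling. Ma et al. [2018] analyze rank-one completion under fixed observation patterns, which motivated the theorem of Dhull et al. In the other direction, Yalcin et al. [2021] construct completion problems with many spurious local minima. Proposition 2 is a negative result in a similar spirit for stationary points of (1).

**Maximum principles** One can read $g_{ij}$ as the net current leaving vertex $j$ in an electrical network whose potentials are row $i$ of $A$. Our key step is then a form of the classical discrete maximum principle [Doyle and Snell, 1984]. Tracing a flow from a source to a sink is also classical [Ford and Fulkerson, 1962]. We borrow these ideas and prove what we need directly.

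## 4 THEORETICAL PROPERTIES

We state the results for noiseless data first, and then for noisy data.

### 4.1 THE NOISELESS SETTING

**Theorem 1** (Dhull et al. [2021, Theorem 2]). *Let $Y\in\mathcal M$, $\Omega\subseteq[n]\times[d]$ and $\lambda\ge0$. If $n=2$ or $d\le3$, then every stationary point of $L$ minimizes $L$ over $[0,1]^{n\times d}$.*

Appendix A contains the proof. Once the columns are numbered in their true order, every maximal path must end at a smaller column than the one where it starts. With two rows this is impossible, because the reversed path is also maximal. With three columns there is no room for a suitable detour.

In larger matrices there is room, and the conclusion can fail.

**Proposition 2.** *Let $n=258$ and $d=643$. For every $\lambda>0$, there are a set $\Omega$ and matrices $A,Y\in(0,1)^{n\times d}$ such that $Y\in\mathcal M$, $\nabla L(A)=0$ and $L(A)>L(Y)=0$.*

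The construction, in Appendix B, can be checked by hand. We have not optimized its dimensions.

### 4.2 THE NOISY SETTING

We now drop the assumption $Y\in\mathcal M$. Following Dhull et al., a set of columns $S'$ *dominates* a set $S$ if $Y_{ij}<Y_{ik}$ whenever $j\in S$, $k\in S'$ and both entries are observed.

**Proposition 3.** *Let $Y\in[0,1]^{2\times d}$, $\Omega\subseteq[2]\times[d]$ and $\lambda\ge0$, and let $A$ be stationary. Let $\{i,\ell\}=\{1,2\}$ and $(i,j),(i,k)\in\Omega$.*

*(a) If $A_{ij}>A_{ik}$ and $A_{\ell j}<A_{\ell k}$, then $Y_{ij}>Y_{ik}$.*

*(b) Suppose that $\lambda>0$, that every column has an observed entry, and that the columns are partitioned into blocks, each dominating all earlier blocks. If $j$ is in an earlier block than $k$, then $A_{ij}<A_{ik}$ and $A_{\ell j}\le A_{\ell k}$.*

Appendix C contains the proof. Part (a) is Proposition 3 of Dhull et al. Part (b) is a variant of their Theorem 4, which asserts strict inequality in both rows. Strictness can fail at unobserved entries: if both rows of $Y$ are $(0,1)$ and only the first is observed, then the matrix with rows $(0,1)$ and $(\frac12,\frac12)$ is a global minimum.

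## 5 CONCLUSIONS AND DISCUSSION

Both cases of the noiseless guarantee follow from one inequality between the ends of a maximal path. That inequality holds in all dimensions, but the guarantee does not. It remains to find the smallest dimensions in which the guarantee fails. Our example relies on unobserved entries, and we do not claim that it is a local minimum. We therefore leave open whether spurious stationary points exist for fully observed noiseless data, and whether spurious local minima exist for any noiseless data.

## A PROOF OF THEOREM 1

Number the columns so that every row of $Y$ is non-decreasing, and let $A$ be stationary. If $\lambda=0$, go directly to Step 3.

**Step 1: A maximal path from $s$ to $t$ has $s>t$.** Let the path lie in $G_i$. Arcs leave $s$ and none enter it, so $g_{is}>0$. Likewise $g_{it}<0$. Since $A_{is}>A_{it}$, we have $A_{is}>0$ and $A_{it}<1$. By (3), the expression (4) is therefore at most $0$ at $(i,s)$ and at least $0$ at $(i,t)$. Its first term must then be negative at $(i,s)$ and positive at $(i,t)$, which gives

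$$(i,s),(i,t)\in\Omega\qquad\text{and}\qquad Y_{is}>A_{is}>A_{it}>Y_{it}.\tag{6}$$

Row $i$ of $Y$ is non-decreasing, so $s>t$.

**Step 2: There are no arcs.** Suppose that some graph has an arc.

If $n=2$, then $G_2$ is $G_1$ with all arcs reversed. A maximal path from $s$ to $t$ in one graph reverses to a maximal path in the other. Step 1 gives both $s>t$ and $t>s$, a contradiction.

If $d\le3$, call an arc $j\to k$ *ascending* when $j<k$. One exists, because the reverse of every arc lies in some graph. By Step 1, a maximal path through an ascending arc can only be

$$2\to3\to1\qquad\text{or}\qquad3\to1\to2.$$

Both paths contain $3\to1$, so some graph contains $1\to3$. But this arc is ascending and lies on neither path, a contradiction.

**Step 3: $A$ minimizes both terms of $L$.** Now either $\lambda=0$ or $A$ has no disagreements. So $\lambda R(A)=0$, and $\lambda g_{ij}=0$ for all $i,j$. By (3) and (4), an observed entry can have $A_{ij}>Y_{ij}$ only if $A_{ij}=0$, and $A_{ij}<Y_{ij}$ only if $A_{ij}=1$. Thus $A_{ij}$ is the point of $[0,1]$ nearest to $Y_{ij}$ for every $(i,j)\in\Omega$. Both terms of (1) take their least possible values at $A$. ∎

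## B PROOF OF PROPOSITION 2

We build a matrix $X$ with disagreements for which $g$ vanishes except at the minima and maxima of each row. We then observe only those extreme entries.

**The matrix.** Split the columns into two blocks $B,T$ of size $128$ and blocks $C_1,\dots,C_{129}$ of size $3$. For each $a\in[129]$, the matrix $X$ has two rows, constant on each block:

| | $B$ | $C_a$ | $C_b$, $b\ne a$ | $T$ |
|---|---|---|---|---|
| row $U_a$ | 0 | 16 | 4 | 7 |
| row $D_a$ | 9 | 0 | 12 | 16 |

Rows $U_a$ and $U_b$ order $C_a$ and $C_b$ differently, so $R(X)>0$.

**The gradient.** Write $x_+=\max\{x,0\}$ and $P(j,k)=\sum_\ell(X_{\ell j}-X_{\ell k})_+^2$. Then (5) becomes

$$g_{ij}(X)=\sum_k\big[(X_{ij}-X_{ik})_+P(k,j)-(X_{ik}-X_{ij})_+P(j,k)\big].$$

The value $P(j,k)$ depends only on the blocks of $j$ and $k$. For $a\neq b$, the table gives

$$P(B,T)=0,\qquad P(B,C_a)=P(C_a,T)=9^2=81,\qquad P(C_a,C_b)=2\cdot12^2=288,$$

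$$P(T,C_a)=16^2+128\,(3^2+4^2)=3456.$$

In row $U_a$, the value of $g(X)$ on $T$ is therefore

$$384\cdot3\cdot81-3\cdot9\cdot3456=0,$$

and its value on $C_b$, for $b\ne a$, is

$$128\cdot4\cdot81-128\cdot3\cdot81-3\cdot12\cdot288=0.$$

Replacing each entry $x$ of $X$ by $16-x$ negates $g$. It also has the same effect on $X$ as exchanging $B$ with $T$ and each $U_a$ with $D_a$. Hence, in row $D_a$, $g(X)$ vanishes on $B$ and on every $C_b$ with $b\ne a$.

**The data.** Let $\Omega$ consist of the positions where $X$ equals $0$ or $16$. We have shown that $g(X)=0$ outside $\Omega$. By (5), $g_{ij}(X)\le0$ where $X_{ij}=0$, and $g_{ij}(X)\ge0$ where $X_{ij}=16$.

For $\varepsilon>0$, put $A_{ij}=\frac12+\varepsilon X_{ij}$, so that $g(A)=\varepsilon^3g(X)$. On $\Omega$, put $Y_{ij}=A_{ij}+4\lambda g_{ij}(A)$. Then $\nabla L(A)=0$ by (4).

Each row of $Y$ has two observed values: a lower one where $X=0$ and a higher one where $X=16$. Fill the rest of row $U_a$ with its higher value, and the rest of row $D_a$ with its lower value. All rows of $Y$ are now non-decreasing in the order $B,C_1,\dots,C_{129},T$, so $Y\in\mathcal M$. For small $\varepsilon$, all entries of $A$ and $Y$ lie in $(0,1)$. Finally,

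$$L(A)\ge\lambda\varepsilon^4R(X)>0=L(Y).\qquad∎$$

## C PROOF OF PROPOSITION 3

**Part (a).** With two rows, (5) reads $g_{ij}=F(A_{ij},A_{\ell j})$, where

$$F(x,u)=\sum_{r\in[d]}\big[(x-A_{ir})_+(A_{\ell r}-u)_+^2-(A_{ir}-x)_+(u-A_{\ell r})_+^2\big].$$

Every summand is non-decreasing in $x$ and non-increasing in $u$, so $g_{ij}\ge g_{ik}$. Since $A_{ij}>0$ and $A_{ik}<1$, conditions (3) and (4) give

$$Y_{ij}\ge A_{ij}+4\lambda g_{ij}>A_{ik}+4\lambda g_{ik}\ge Y_{ik}.$$

**Part (b).** The derivation of (6) did not use $Y\in\mathcal M$. Apply (6) to a maximal path and to its reverse in the other graph. The two end columns are observed in both rows, and the rows of $Y$ order them in opposite ways. They therefore lie in the same block.

With two rows the graphs are transitive, so each interior column of the path is joined by arcs to both ends. In a row where that column is observed, part (a) puts its $Y$-value strictly between those of the ends. It must then lie in their block too. Hence no arc joins different blocks.

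In $G_i$, follow arcs backward from $j$ as far as possible, reaching $s$, and forward from $k$ as far as possible, reaching $t$. Both $(i,s)$ and $(i,t)$ are observed, with $A_{is}\le Y_{is}$ and $A_{it}\ge Y_{it}$. This follows from (6), unless the starting column is isolated in $G_i$. In that case its entry is observed by assumption and has $g=0$, so (3) and (4) give equality.

Since $s$ is in the block of $j$ and $t$ is in the block of $k$,

$$A_{ij}\le A_{is}\le Y_{is}<Y_{it}\le A_{it}\le A_{ik}.$$

No arc joins $j$ and $k$, so also $A_{\ell j}\le A_{\ell k}$. ∎
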